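# Views for Fractional Hypertree Width: A Threshold at Two and the Cost of Covering All Subqueries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Greco, Mengel and Scarcello count answers to conjunctive queries of bounded #-hypertree width in polynomial time. They find the core of the query with polynomially many views, which are chosen independently of the data and provide a tree projection for every subquery of bounded generalized hypertree width. We determine how far this property extends to fractional hypertree width.

Let the query have $n$ variables and hyperedges in total, and charge $n^\rho$ for a view of fractional edge cover number $\rho$. For fixed $k$, views that serve all subqueries of fractional hypertree width at most $k$ can always be chosen at polynomial cost if, and only if, $k<2$. For fixed $k>2$, the worst-case cost is
$$n^{2^{\Theta(\sqrt{\log k\,\cdot\,\log\log n})}}.$$
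The upper bounds are algorithmic. The lower bounds are unconditional and hold for infinitely many queries. They concern data-independent view sets that serve all subqueries, and are not lower bounds for the counting problem itself.

## 1. Introduction

### 1.1 Views for an Unknown Subquery

A conjunctive query may be easy because of a subquery that we do not know in advance. In the counting algorithm of Chen, Greco, Mengel and Scarcello [CGMS, Theorem 1.3], this subquery is the core of the colored query. To find it, they enforce local consistency on the view set $\mathcal V_Q^k$, which consists of the joins of $k$ atoms [CGMS, Lemma 4.3]. These views can be chosen before the core is known, because they provide a tree projection for *every* subquery of generalized hypertree width at most $k$.

Fractional hypertree width allows larger tractable classes, and for it the views $\mathcal V_Q^k$ are not enough.

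**Example 1.1** (after [GM14]). Take a variable for each $(r+1)$-element subset of $\{1,\dots,2r\}$. Take $2r$ atoms, where the $i$-th atom contains the subsets that contain $i$. Any two variables share an atom, so every tree decomposition has a bag containing all variables. Weight $1/(r+1)$ on each atom covers this bag with total weight below 2. However, any $r-1$ atoms miss a variable. Hence no fixed $j$ makes $\mathcal V_Q^j$ sufficient for all these queries. ◁

Remark 4.4 of [CGMS] proposes to handle the fractional case by taking the views from Marx's approximation algorithm [M10]. That algorithm requires its input to have small width. At this point of the argument, only the unknown core is guaranteed to have small width. This leads to our question: *is there a fractional counterpart of $\mathcal V_Q^k$?*

We identify a view with its set of variables. Let $H=(V,E)$ be the query hypergraph, let $n=|V|+|E|$, and let $\rho_H^*(W)$ be the fractional edge cover number of $W\subseteq V$.

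**Definition 1.2.** A family $\mathcal W$ of subsets of $V$ is a *$k$-complete view set* for $H$ if every subhypergraph of fractional hypertree width at most $k$ has a tree decomposition in which each bag is contained in a member of $\mathcal W$. Its *cost* is $\sum_{W\in\mathcal W}n^{\rho_H^*(W)}$.

Here a subhypergraph is a subset of the edges, so it corresponds to a subquery. The cost is motivated by the size bound of [GM14, AGM13]: on relations with $N$ tuples, the view on $W$ has worst-case size of order $N^{\rho_H^*(W)}$. We put $N=n$ because, when a core is computed, the query itself serves as the database.

A set of fractional cover number $k$ is covered by $O(k\log n)$ edges. This gives $k$-complete view sets of cost $n^{O(k\log n)}$.

### 1.2 Contributions

**A threshold at width two.** Polynomial cost is possible exactly below width 2. Above width 2, the worst-case cost is superpolynomial but far smaller than $n^{\log n}$.

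**Theorem 1.3.** *Fix a rational $k\ge1$.*

1. *If $k<2$, every hypergraph has a $k$-complete view set of polynomial cost, computable in polynomial time.*
2. *If $k\ge2$, every hypergraph has a $k$-complete view set of cost $n^{2^{O(\sqrt{\log k\cdot\log\log n})}}$, computable within the same bound.*
3. *For infinitely many hypergraphs, every 2-complete view set has cost $n^{\Omega(\log\log n/\log\log\log n)}$.*
4. *If $k>2$, then for infinitely many hypergraphs every $k$-complete view set has cost $n^{2^{\Omega(\sqrt{\log k\cdot\log\log n})}}$.*

*The constants in (2) and (4) are absolute, once $n$ is large enough in terms of $k$.*

**Fewer views versus smaller views.** One could hope to use polynomially many views by allowing their cover number to be a large constant. This fails for every constant, and the trade-off can be described without reference to our cost measure.

**Theorem 1.4.** *Fix a rational $k>2$, and put $c=\lceil2k\rceil$ and $q=\lceil k\rceil-1$.*

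1. *For each fixed integer $d\ge1$, every hypergraph has a $k$-complete view set with $n^{O((\log n)^{1/d})}$ views, each of cover number at most $16c^{4d}$.*
2. *For each fixed $K\ge1$, there are infinitely many hypergraphs for which every $k$-complete view set with cover numbers at most $K$ has at least $n^{(\log n)^{1/(5+\log_qK)}}$ views.*

*Statement (2) also holds for $k=2$, with $4K+2$ in place of $5+\log_qK$.*

Thus, for $k>2$ and $K$ a sufficiently large power of $k$, the worst-case number of views is $n^{(\log n)^{\Theta(\log k/\log K)}}$.

**Why the threshold is two.** Consider a maximal bag and a fractional cover of it. If the cover has weight less than 2, every variable of the bag receives substantial weight from outside any one branch of the decomposition. The bag is then covered by intersections of two atoms that lie *inside* it, and this allows an efficient search for a view containing it.

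From weight 2 on, the cover may depend on atoms that lie deep in a branch. Their intersections belong to another bag, which has the same difficulty. Our algorithm follows this recursion for $d$ levels. Our lower bound builds $d$ levels that cannot be skipped.

**Scope of the lower bounds.** Call a method for choosing views *monotone* if each view that it assigns to a subhypergraph is contained in a view that it assigns to the whole hypergraph. The standard methods for treewidth and generalized hypertree width are monotone. A monotone method that handles every hypergraph of fractional width at most $k$ produces $k$-complete view sets. By Theorem 1.3, no such method has polynomial cost when $k\ge2$.

Our hard subqueries are not cores of the query. We therefore do not refute the tractability claim of [CGMS, Remark 4.4]. We show that it cannot be obtained by replacing $\mathcal V_Q^k$ with a polynomial view set that has the same guarantee for fractional width. Algorithms that choose views from the data, or that use special properties of cores, are outside the scope of the lower bounds.

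### 1.3 Related Work

Evaluation by local consistency without a known decomposition is due to Chen and Dalmau [CD05] for generalized hypertree width. Greco and Scarcello [GS17] developed it for arbitrary view sets. They point out that taking all subqueries of fractional cover number at most $k$ may produce exponentially many views. That observation concerns one particular view set. To our knowledge, no superpolynomial lower bound for all complete view sets was known.

Fractional hypertree width was introduced by Grohe and Marx [GM14]. Approximation algorithms [M10, KLS+24] and the recent comparison with adaptive width [L26] concern decompositions of a given hypergraph. We need one family of sets for all its low-width subhypergraphs. Chen, Gottlob, Lanzinger and Pichler [CGLP20] show that the core minimizes fractional hypertree width among equivalent queries.

Our upper bound is a container argument in the tradition of Kleitman and Winston [KW82]. Containers for the bags of an unknown decomposition were used, for graphs, by Abrishami et al. [ACP+24]. Our weight updates are the promotion and elimination steps of Littlestone's Winnow algorithm [Lit88]. The lower bound uses products of Reed–Solomon codes and a direct product over independent blocks.

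### 1.4 Organization

Section 2 fixes notation. Section 3 constructs complete view sets, and Section 4 proves the lower bounds. Section 5 translates the results to local consistency and counting. Section 6 concludes.

## 2. Preliminaries

**Hypergraphs.** Every vertex of a hypergraph belongs to an edge, and edges are nonempty. A *subhypergraph* consists of some of the edges and the vertices that they contain. The hypergraph of a query has the variable sets of its atoms as edges. We write $[m]=\{1,\dots,m\}$, and $\log$ has base 2.

**Fractional covers.** A *cover* of $W$ in $H$ is a map $x:E\to\mathbb R_{\ge0}$ with $\sum_{e\ni v}x(e)\ge1$ for all $v\in W$. Its weight is $|x|=\sum_ex(e)$. The minimum weight is the *cover number* $\rho_H^*(W)$.

**Decompositions.** A *tree decomposition* $(T,\chi)$ of a hypergraph $C$ assigns a bag $\chi(t)$ to each node of a tree $T$. Every edge is contained in a bag, and the bags containing any one vertex form a connected subtree. Its *width* is $\max_t\rho_C^*(\chi(t))$. The minimum width is the fractional hypertree width $\mathrm{fhw}(C)$. For a set $N$ of nodes, put $\chi(N)=\bigcup_{t\in N}\chi(t)$.

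A *clique* is a set of vertices any two of which share an edge. Every tree decomposition has a bag containing any given clique. A tree decomposition with each bag inside a view corresponds to a tree projection with respect to the views.

## 3. Constructing Complete View Sets

Fix $H$. A *piece* is a set $e\cap f$ with $e,f\in E$, possibly equal. There are at most $n^2$ pieces.

### 3.1 Chains

**Definition 3.1.** Let $g,d$ be positive integers. A *$(g,d)$-chain* is a sequence $(Z_1,\mu_1),\dots,(Z_d,\mu_d)$, where $Z_i\subseteq V$ and $\mu_i$ is a probability distribution on pieces, such that:

- **(C1)** each $v\in Z_i$ belongs to a $\mu_i$-random piece with probability at least $1/g$;
- **(C2)** for $i<d$, each piece in the support of $\mu_i$ is contained in $Z_{i+1}$.

A set $Z$ is *$g$-closed* if $(Z,\mu),(Z,\mu)$ is a $(g,2)$-chain for some $\mu$.

Let $(T,\chi)$ be a tree decomposition of a subhypergraph $C$. For each edge of $C$, fix a *home*, that is, a node whose bag contains the edge. A weighting of the edges gives each set of nodes the total weight of the edges whose homes it contains.

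**Lemma 3.2.** *Let $x$ be a cover in $C$ of a nonempty set $Z$. Let $N$ be a set of nodes such that each component of $T-N$ has weight at most $s$, where $0\le s<1$. Then there is a distribution on pieces contained in $\chi(N)$ that covers each vertex of $Z$ with probability at least $(1-s)/|x|^2$.*

*Proof.* Call an ordered pair $(e,f)$ of edges of $C$ *split* unless their homes lie in the same component of $T-N$. For a split pair, the path between the homes meets $N$, so $e\cap f\subseteq\chi(N)$. Give the pair weight $x(e)x(f)$.

Let $v\in Z$ and $w=\sum_{e\ni v}x(e)\ge1$. The pairs with $v\in e\cap f$ have total weight $w^2$. Those that are not split have total weight at most $sw$. Hence the split ones have weight at least $w(w-s)\ge1-s$.

Choose a split pair with probability proportional to its weight, and return its intersection. Since all pairs together have weight $|x|^2$, the claim follows. □

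**Lemma 3.3.** *Suppose that $(T,\chi)$ has width at most $k$, and let $Z$ be a nonempty bag.*

1. *If $k<2$, then $Z$ is contained in a $\lceil4/(2-k)\rceil$-closed set.*
2. *For every $d$, the set $Z$ is the first set of a $(c^{2d},d)$-chain, where $c=\lceil2k\rceil$.*

*Proof.* (1) Contract edges of $T$ until no bag is contained in an adjacent bag, and choose homes in the resulting decomposition. Then $Z$ is contained in some remaining bag $\chi(t)$. Let $x$ be a cover of this bag with $|x|\le k$.

Suppose that a component of $T-t$ has weight greater than $k-1$. The weight outside it is less than 1, so every vertex of $\chi(t)$ lies in an edge whose home is in that component. By connectedness, $\chi(t)$ is contained in the bag of the neighbor of $t$ in that component, a contradiction.

We can thus apply Lemma 3.2 with $N=\{t\}$ and $s=k-1$. Its pieces lie inside $\chi(t)$ and cover each vertex of $\chi(t)$ with probability at least $(2-k)/4$.

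(2) We construct node sets $N_i$ with $|N_i|\le c^{i-1}$, and put $Z_i=\chi(N_i)$. Start with the single node whose bag is $Z$. Given $N_i$, add up covers of its bags to obtain a cover $x_i$ of $Z_i$ with $|x_i|\le kc^{i-1}$.

Root $T$. While the remaining tree has weight greater than $1/2$, choose a deepest node whose remaining subtree has weight greater than $1/2$. Put that node in $N_{i+1}$ and discard its subtree. This gives $|N_{i+1}|\le2|x_i|\le c^i$, and every component of $T-N_{i+1}$ has weight at most $1/2$.

Lemma 3.2 now supplies a distribution $\mu_i$ on pieces inside $Z_{i+1}$. It covers each vertex of $Z_i$ with probability at least $1/(2|x_i|^2)\ge c^{-2d}$ for $i\le d$. In particular, $Z_{i+1}\supseteq Z_i$ is nonempty. □

### 3.2 From Chains to Views

The next algorithm knows neither the subhypergraph nor its decomposition. It asks whether certain vertices belong to the sets of an unknown chain, and it explores both answers.

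**Lemma 3.4.** *Given $H$, $g$ and $d$, one can compute in time $n^{O(dg(\log n)^{1/d})}$ a family of sets of cover number at most $16g^2$ such that the first set of every $(g,d)$-chain is contained in a member. For $g$-closed sets, such a family can be computed in time $n^{O(g)}$.*

*Proof.* Put $\lambda=\lceil(\log n)^{1/d}\rceil$ and $a=\lceil\log(8g^2)\rceil$. For $0\le i\le d$, define
$$\theta_i=2^{-\max\{a,\ \lceil\lambda^{-i}\log n\rceil\}}.$$
Since $\lambda^d\ge\log n$, these thresholds satisfy
$$\theta_0\le\frac1n,\qquad \theta_i^{\lambda}\le\theta_{i-1}\le\theta_i\le\frac1{8g^2},\qquad \theta_d\ge\frac1{16g^2}.$$

*The algorithm.* Maintain a set $W$, initially $V$, and $t=d$ tables $w_1,\dots,w_d$ of weights on the pieces, initially all 1. Let $p_i(v)$ be the fraction of the total weight of $w_i$ that lies on pieces containing $v$.

If $p_d(v)\ge\theta_d$ for all $v\in W$, output $W$ and end the branch. Otherwise, choose $v\in W$ with $p_d(v)<\theta_d$, and take the least $i\ge1$ with $p_i(v)<\theta_i$. Branch on the question "is $v\in Z_i$?".

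- **Yes.** Multiply the $w_i$-weight of each piece containing $v$ by $1/(g\theta_i)$. Label this step $\theta_{i-1}$.
- **No.** If $i=1$, remove $v$ from $W$. If $i>1$, set the $w_{i-1}$-weight of each piece containing $v$ to zero. Label this step $1-\theta_{i-1}$.

Abandon a branch if a table becomes identically zero, or if the product of its labels falls below $\tau=\frac14n^{-4t\lambda g}$.

*Outputs have small cover number.* When $W$ is output, scale $w_d$ to total weight $1/\theta_d\le16g^2$. Move the weight of each piece to an edge containing it. The result is a cover of $W$.

*The search is small.* The two labels at a branching sum to 1. Hence at most $1/\tau$ nodes survive at each depth. Each label is at most $1-\theta_0$, so the depth is at most $\ln(1/\tau)/\theta_0$. Moreover, $1/\theta_0\le\max\{2n,16g^2\}$. All weights are rationals whose bit length is polynomial in $n$, $g$ and the depth. The total time is therefore $n^{O(t\lambda g)}$.

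*Every chain is found.* Fix a chain, and follow the branch that answers truthfully. On this branch $Z_1\subseteq W$. By (C2), pieces in the support of $\mu_i$ always keep positive $w_i$-weight. Define
$$\Phi_i=\ln\sum_Aw_i(A)-\sum_{A\in\operatorname{supp}\mu_i}\mu_i(A)\ln w_i(A),$$
where $A$ ranges over pieces. This potential is nonnegative and is initially at most $2\ln n$.

A yes-step at level $i$ multiplies the total weight of $w_i$ by at most $1+1/g$, because $p_i(v)<\theta_i$. By (C1), it increases the second sum by at least $\frac1g\ln\frac1{g\theta_i}$. Using $\ln(1/\theta_i)\ge\ln(8g^2)\ge2(1+\ln g)$, we see that $\Phi_i$ decreases by at least
$$\frac1g\Big(\ln\frac1{g\theta_i}-1\Big)\ \ge\ \frac1{2g}\ln\frac1{\theta_i}\ \ge\ \frac1{2\lambda g}\ln\frac1{\theta_{i-1}}.$$

At a no-step with $i>1$, the choice of $i$ gives $p_{i-1}(v)\ge\theta_{i-1}$. By (C2), the second sum in $\Phi_{i-1}$ does not change. Hence $\Phi_{i-1}$ decreases by at least $\ln\frac1{1-\theta_{i-1}}$.

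In both cases, the logarithm of the reciprocal of the label is at most $2\lambda g$ times the decrease in potential. The total decrease is at most $2t\ln n$. So the labels of these steps have product at least $n^{-4t\lambda g}$.

There are at most $n$ no-steps with $i=1$, and their labels have product at least $(1-1/n)^n\ge1/4$. Thus the truthful branch is never abandoned. It ends by outputting a superset of $Z_1$.

*Closed sets.* Take $\lambda=2$ and $d=\max\{1,\lceil\log\log n\rceil\}$. A $g$-closed set gives a chain in which all pairs $(Z_i,\mu_i)$ coincide. Run the same algorithm with one table shared by all levels, and with $t=1$ in the definition of $\tau$. There is now only one potential, and every estimate above applies to it. The running time is $n^{O(g)}$. □

### 3.3 The Upper Bounds

*Proof of Theorem 1.3(1, 2) and Theorem 1.4(1).* For $k<2$, combine Lemma 3.3(1) with the second part of Lemma 3.4. The cost is $n^{O((2-k)^{-2})}$.

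For general $k$, use Lemma 3.3(2) and the first part of Lemma 3.4, with $g=c^{2d}$. For fixed $d$ this proves Theorem 1.4(1). For arbitrary $d$, the cost is at most
$$n^{O(c^{4d}+d\,c^{2d}(\log n)^{1/d})}.$$
Choosing $d=\lceil\sqrt{\log\log n/\log c}\,\rceil$ proves Theorem 1.3(2). □

The views constructed here contain every bag of *every* decomposition of width at most $k$ of every subhypergraph. In particular, they also serve decompositions that must cover a frontier hypergraph in the sense of [CGMS].

## 4. The Frontier of Polynomial View Sets

We construct a hypergraph $H$ with a large family of subhypergraphs $H_\alpha$. Each $H_\alpha$ has small width and contains a clique $Z_\alpha$. We then show that a set of small cover number contains very few of these cliques.

### 4.1 The Construction

**Parameters.** Fix an integer $r\ge4$, a number $K\ge1$, and a rooted tree $S$ with at most $2r$ nodes. The root has depth 1, and the maximum depth is $d$. Place $r$ *blocks* at nodes $\sigma_1,\dots,\sigma_r$ of $S$. We require that every leaf receives a block and that no node receives more than $r/(4K)$ blocks.

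Put $R_m=2r^m$. An *address of length $m$* is a tuple in $[R_1]\times\dots\times[R_m]$, where $1\le m\le d$. Let $P$ be the total number of addresses, and let $M$ be the least prime with $M\ge(2KP^2)^2$. Since $R_d\le P<M$, we can regard the entries of addresses as elements of $\mathbb F_M$.

**Polynomials.** Let $\mathcal A$ be the space of polynomials over $\mathbb F_M$ in $X_1,\dots,X_d$ with degree less than $r$ in each variable. Its dimension is $\Delta=r^d$. For an address $u$ of length $m$, let $f|u$ be the polynomial obtained from $f$ by substituting $u$ for $X_1,\dots,X_m$. We also allow the empty $u$, with $f|u=f$.

Suppose that $u$ has length $m<d$. A nonzero univariate polynomial of degree less than $r$ has at most $r-1$ roots. Therefore
$$f|u\ne h|u\quad\Longrightarrow\quad f|uj\ne h|uj\ \text{ for all but at most } r-1 \text{ values } j\in[R_{m+1}].\tag{1}$$

**Vertices.** Block $b\in[r]$ contributes the vertex set
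$$U_b=\{(b,f,h): f,h\in\mathcal A,\ f\ne h\}.$$

**Edges.** Let $\pi$ be a node of depth $m$, let $j\in[R_m]$, and let $\beta=(\beta_1,\dots,\beta_r)\in\mathcal A^r$. The edge $e(\pi,j,\beta)$ contains exactly the following vertices:

- all of $U_b$, for each $b$ with $\sigma_b=\pi$;
- each $(b,f,h)$ such that $\sigma_b$ is a proper descendant of $\pi$ and some address $u$ of length $m$, with last entry $j$, satisfies
$$f|u=\beta_b|u\ne h|u.$$

Different triples may define the same edge. For each edge, we fix one defining triple as its *name*.

**Size.** The edge $e(\pi,j,\beta)$ depends on $\beta$ only through the $r$ polynomials obtained by setting $X_m=j$. These have $r\cdot r^{d-1}=\Delta$ coefficients in total. Thus $|E|\le2rR_dM^\Delta\le M^{\Delta+2}$, and $|V|\le rM^{2\Delta}$.

We have $P\le d(2r^d)^d$ and $K\le r/4$. Bertrand's postulate gives $\log M=O(d^2\log r)$. Consequently,
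$$M^\Delta\le n\le M^{3\Delta},\qquad \log n=O(d^2r^d\log r).\tag{2}$$

**Subhypergraphs.** For $\alpha\in\mathcal A^r$, let $H_\alpha$ consist of the edges $e(\pi,j,\alpha)$, for all $\pi$ and $j$. Define
$$Z_\alpha=\{(b,\alpha_b,h): b\in[r],\ h\ne\alpha_b\}.$$

There are $M^{r\Delta}\ge n^{r/3}$ choices of $\alpha$. An edge depends on only a $1/r$ fraction of the information in $\alpha$.

### 4.2 The Subqueries Have Small Width

**Lemma 4.1.** *For every $\alpha$, the set $Z_\alpha$ is a clique of $H_\alpha$. Moreover:*

1. *If $S$ is a path rooted at an end, then $\mathrm{fhw}(H_\alpha)\le2$.*
2. *If $S$ is a complete $q$-ary tree and all blocks are at leaves, then $\mathrm{fhw}(H_\alpha)\le q/(1-\frac1{2r})$.*

*Proof.* Let $\pi_0$ be the root. By (1) with the empty address, each vertex of $Z_\alpha$ lies in $e(\pi_0,j,\alpha)$ for all but at most $r-1$ of the $2r$ values of $j$. Hence any two of these vertices share an edge.

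Use $S$ as the decomposition tree, with bags
$$\chi(\pi)=\bigcup_j e(\pi,j,\alpha).$$
Every edge of $H_\alpha$ lies in a bag. A vertex $v=(b,f,h)$ can occur only at $\sigma_b$ and at its ancestors.

Suppose that $v\in\chi(\pi)$, where $\pi$ is a proper ancestor of $\sigma_b$ and has depth $m$. Let $\pi'$ be the child of $\pi$ in the direction of $\sigma_b$. We claim that
$$v\in e(\pi',j,\alpha)\ \text{ for all but at most } r-1 \text{ values } j\in[R_{m+1}].\tag{3}$$
If $\pi'=\sigma_b$, then $v$ lies in all these edges. Otherwise, take an address $u$ of length $m$ with $f|u=\alpha_b|u\ne h|u$. The equality persists at every address $uj$. By (1), the inequality persists for all but at most $r-1$ values of $j$. This proves (3).

By (3), the bags containing $v$ form a path ending at $\sigma_b$. So $(S,\chi)$ is a tree decomposition. The bag of a leaf is a single edge. It remains to cover the bag of an inner node $\pi$ of depth $m$.

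In case (1), let $\pi'$ be its child. Put weight $1/R_m$ on $e(\pi,j,\alpha)$ for each $j\in[R_m]$, and weight $1/R_{m+1}$ on $e(\pi',j,\alpha)$ for each $j\in[R_{m+1}]$. The total weight is 2. Vertices of blocks placed at $\pi$ receive weight at least 1. Every other vertex of $\chi(\pi)$ lies in at least one edge of the first kind. By (3), it receives at least
$$\frac1{R_m}+1-\frac{r-1}{R_{m+1}}\ \ge\ 1,$$
because $R_{m+1}=rR_m$.

In case (2), put weight $1/(R_{m+1}-r+1)$ on $e(\pi',j,\alpha)$ for every child $\pi'$ and every $j$. This covers $\chi(\pi)$ by (3). Since $R_{m+1}\ge2r^2$, the total weight is at most $q/(1-\frac1{2r})$. □

### 4.3 A Small View Serves Few Subqueries

**Lemma 4.2.** *If $\rho_H^*(W)\le K$, then $Z_\alpha\subseteq W$ for at most a fraction $M^{-r\Delta/4}$ of all $\alpha\in\mathcal A^r$.*

*Proof.* Fix a cover $y$ of $W$ with weight at most $K$. It may use any edges of $H$. Call a node $\pi$ *heavy* if the edges whose names begin with $\pi$ have total weight greater than $1/2$. There are at most $2K$ heavy nodes, and they hold at most $r/2$ blocks.

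Fix a block $b$ for which $\sigma_b$ is not heavy. Call $f\in\mathcal A$ *captured* if $(b,f,h)\in W$ for every $h\ne f$. We show that at most $M^{\Delta/2}$ polynomials are captured.

Let $u$ be an address of length $m$ less than the depth of $\sigma_b$. Let $j$ be its last entry, and let $\pi$ be the ancestor of $\sigma_b$ at depth $m$. For a polynomial $\varphi$, let $y(u,\varphi)$ be the total weight of the edges named $(\pi,j,\beta)$ with $\beta_b|u=\varphi$. Call the pair $(u,\varphi)$ *listed* if
$$y(u,\varphi)\ge\frac1{2P}.$$
For each $u$, we have $\sum_\varphi y(u,\varphi)\le K$. Hence at most $2KP^2$ pairs are listed.

Let $f$ be captured, and let $h\ne f$. The vertex $(b,f,h)$ receives weight at least 1, of which at most $1/2$ comes from edges named at $\sigma_b$. Every other edge containing it is counted in $y(u,f|u)$ for some $u$ with $f|u\ne h|u$. Therefore
$$\sum_{u:\ f|u\ne h|u}y(u,f|u)\ \ge\ \frac12.$$
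The sum has at most $P$ terms. So some pair $(u,f|u)$ is listed and satisfies $h|u\ne f|u$.

Regard each listed pair $(u,\varphi)$ as the affine condition $F|u=\varphi$ on an unknown $F\in\mathcal A$. We have shown that $f$ is the only common solution of the listed conditions that it satisfies. As $\dim\mathcal A=\Delta$, at most $\Delta$ of these conditions already determine $f$: choose them one at a time, each reducing the dimension of the solution space.

Allowing repetitions, $f$ is thus determined by a sequence of $\Delta$ listed pairs. The number of captured polynomials is at most
$$(2KP^2)^\Delta\le M^{\Delta/2}.$$

Finally, $Z_\alpha\subseteq W$ requires that $\alpha_b$ be captured in each of the at least $r/2$ blocks at nodes that are not heavy. For uniform $\alpha$, these events are independent, and each has probability at most $M^{-\Delta/2}$. □

**Corollary 4.3.** *Suppose that every $H_\alpha$ has fractional hypertree width at most $k$. Then every $k$-complete view set for $H$ contains a view of cover number greater than $K$, or contains at least $n^{r/12}$ views.*

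*Proof.* Each clique $Z_\alpha$ lies in a bag of every decomposition of $H_\alpha$, and hence in a view. If all views have cover number at most $K$, Lemma 4.2 requires at least $M^{r\Delta/4}$ of them. By (2), this is at least $n^{r/12}$. □

### 4.4 The Main Lower Bounds

*Proof of Theorem 1.3(3).* Let $S$ be a path with $d=r$ nodes. Place one block at each node, and take $K=r/4$. By Lemma 4.1(1) and Corollary 4.3, every 2-complete view set costs at least $\min\{n^{r/4},n^{r/12}\}=n^{r/12}$.

As $r\to\infty$, (2) gives $\log\log n\le(1+o(1))\,r\log r$. Hence $r=\Omega(\log\log n/\log\log\log n)$. □

*Proof of Theorem 1.3(4).* Let $q=\lceil k\rceil-1$, so that $2\le q<k$. Let $S$ be the complete $q$-ary tree of depth $d$, with $r=q^{d-1}$ leaves. Place one block at each leaf, and take $K=r/4$.

For large $d$, Lemma 4.1(2) shows that every $H_\alpha$ has width at most $k$. By Corollary 4.3, every $k$-complete view set costs at least $n^{r/12}$. From (2),
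$$\log\log n\le(1+o(1))\,d\log r=(1+o(1))\frac{(\log r)^2}{\log q}.$$
Thus $r\ge2^{(1-o(1))\sqrt{\log q\cdot\log\log n}}$. Since $\log q\ge\frac12\log k$, the claim follows. □

*Proof of Theorem 1.4(2).* For $k>2$, take the complete $q$-ary tree of depth $d=\lceil\log_q(4K)\rceil+1$. Let $r$ tend to infinity through multiples of $q^{d-1}$, and distribute the blocks evenly among the leaves. Each leaf receives at most $r/(4K)$ blocks. For large $r$, every $H_\alpha$ has width at most $k$.

Now $d$ is fixed, so (2) gives $r/12\ge(\log n)^{1/(d+1)}$ for large $r$. Apply Corollary 4.3 and the inequality $d+1\le5+\log_qK$.

For $k=2$, use a path with $d=\lceil4K\rceil$ nodes and distribute the blocks evenly among all its nodes. The same argument applies, with $d+1\le4K+2$. □

## 5. Local Consistency and Counting

Let $Q$ be a query, let $D$ be a database, and let $\mathcal W$ be a view set that includes the edges of the query hypergraph. For $W\in\mathcal W$, let $R_W$ consist of the assignments to $W$ that agree, on the shared variables, with some tuple of each atom. By [GM14], this relation can be computed in time $(\|Q\|+\|D\|)^{\rho^*(W)+O(1)}$.

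*Local consistency* applies semijoins between these relations until nothing changes. It *rejects* if some relation becomes empty. The next proposition shows that the cliques of Section 4 are obstacles to this procedure itself.

**Proposition 5.1.**

1. *Local consistency never rejects if $Q$ has a solution on $D$. If $\mathcal W$ is $k$-complete, it rejects whenever some subquery of fractional hypertree width at most $k$ has no solution.*
2. *Let $Q$ have one atom, with its own relation symbol, for each edge of the hypergraph $H$ of Section 4. If no view contains $Z_\alpha$, there is a database, possibly of exponential size, on which the subquery corresponding to $H_\alpha$ has no solution but local consistency does not reject.*

*Proof.* (1) This is the standard argument [CD05, GS17]. The restrictions of a solution survive all semijoins. Conversely, suppose that no relation becomes empty. Take a decomposition of the subquery with each bag inside a view. Choose a surviving tuple for the view at the root. Going down the tree, choose for each node a surviving tuple that agrees with the tuple of its parent. Their restrictions to the bags combine into a solution of the subquery.

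(2) Write $Z=Z_\alpha$, and use a domain of size $|Z|-1$. For each atom of $H_\alpha$, allow exactly the tuples that are injective on its variables in $Z$. For every other atom, allow all tuples. Since $Z$ is a clique of $H_\alpha$, the subquery has no solution.

For each view $W$, take all assignments that are injective on $W\cap Z$. Every view misses a vertex of $Z$. Hence any partial assignment on a view that is injective on its variables in $Z$ extends to such an assignment. These relations are therefore nonempty and pairwise consistent. Because the edges are views, they are also contained in the relations $R_W$. So they survive all semijoins. □

We finally record what the argument of [CGMS] yields with our views. The colored query adds to $Q$ a unary atom with a fresh symbol for each free variable. Let $Q'$ be its core. The *frontiers* of $Q'$ are the sets of free variables adjacent to a connected component of its quantified variables. We say that $Q$ has *fractional #-hypertree width at most $k$* if the hypergraph of $Q'$ has a tree decomposition of width at most $k$ in which every frontier is contained in a bag.

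**Corollary 5.2.** *Fix $k$. Under the promise that $Q$ has fractional #-hypertree width at most $k$, its answers on $D$ can be counted in time*
$$\|Q\|^{2^{O_k(\sqrt{\log\log\|Q\|})}}+(\|Q\|+\|D\|)^{O_k(1)}.$$
*For $k<2$, the time is polynomial.*

*Proof.* Construct a $k$-complete view set for the colored query as in Section 3, and add its edges as views. A query maps homomorphically to a structure exactly when its core does. So Proposition 5.1(1) lets us test whether the colored query maps to any given subquery of itself. As in [CGMS, Lemma 4.3], we delete atoms as long as this test succeeds, and obtain a core $Q'$. This step does not use $D$ and fits within the first term. For $k<2$ it takes polynomial time.

Add the frontiers of $Q'$ as edges. The resulting hypergraph has fractional hypertree width at most $k$. For fixed $k$, Marx's algorithm [M10] finds a decomposition of it of width $O(k^3)$ in polynomial time. Each frontier has a cover of weight at most $k$ by atoms, so each bag has a cover of weight $O(k^4)$ by atoms.

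We can therefore compute $R_W$ for every bag $W$ in polynomial time. Each of these relations contains the projections of all solutions, so the views are legal in the sense of [CGMS]. Theorem 3.7 of [CGMS] counts the answers in polynomial time, given legal views and a tree projection that covers the core and its frontiers. □

## 6. Conclusion

For generalized hypertree width, one polynomial view set serves all subqueries of any fixed width. For fractional hypertree width, this remains true exactly for widths below 2. For each fixed width above 2, we have determined the worst-case cost up to a constant factor in the second exponent. We have also determined, in the same sense, how the number of views decreases as their cover number grows.

At width exactly 2, our bounds do not match. The exponent of $n$ lies between $\Omega(\log\log n/\log\log\log n)$ and $2^{O(\sqrt{\log\log n})}$. The lower bound uses a path where larger widths allow a branching tree, and we do not know whether this loss is necessary.
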